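# How often is an infeasible local minimizer DL-stationary? Sharp thresholds and the best polyhedral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty method can converge to an infeasible local minimizer of the constraint violation with a fixed penalty parameter only if that point is DL-stationary in the sense of Liu and Dai. We determine how often this condition holds when the $m$ constraints in $n$ unknowns are independent Gaussian fields with squared exponential covariance. For equality constraints and the $\ell_1$-norm, the proportion of DL-stationary points jumps from zero to one at $m-n=\sqrt{\pi n}$. We find the profile of the jump and its location when inequalities are present. For equality constraints and the $\ell_\infty$-norm, the jump occurs already at $m-n=2\log^2n/(\log 3\,\log\log n)$. We prove that no polyhedral norm has an asymptotically smaller threshold.

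## 1. Introduction

We study the nonlinear program
$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\ge0 \tag{1.1}$$
with $n$ unknowns, $m_{\mathcal E}$ equalities and $m_{\mathcal I}$ inequalities. Put $m=m_{\mathcal E}+m_{\mathcal I}$ and call $k=m-n$ the **surplus**. Let $c(x)=\|h(x)\|_1+\|\max\{0,-g(x)\}\|_1$ and $P_\rho=\rho f+c$.

Liu and Dai [13, Section 1] call a stationary point $x$ of $c$ **DL-stationary** if there are $\rho>0$, $\mu$ and $\lambda\ge0$ such that, at $x$,
$$\rho\nabla f-\nabla h\,\mu-\nabla g\,\lambda=0,\qquad \mu_ih_i=-|h_i|,\qquad \lambda_ig_i=-\max\{0,-g_i\}. \tag{1.2}$$
With $\rho=0$ one obtains their **DZ-stationary** points, which carry no information on $f$. Their method can detect infeasibility rapidly at a DL-stationary point with $\rho$ fixed. At a point that is only DZ-stationary, $\rho$ must tend to zero.

Both cases occur in the problem
$$\min x\quad\text{s.t.}\quad x^2+1=0,\ \ a(x-1)=0.$$
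If $a>2$, the point $x=1$ minimizes $P_\rho$ for all $0\le\rho\le a-2$. If $0<a<2$, the minimizer $(a-\rho)/2$ moves with $\rho$. Each behavior survives small perturbations of the data, so genericity cannot decide between them. Which one is typical, and which norm makes the favorable one most common?

Infeasible stationary points go back to Burke and Han [4], and optimization with least constraint violation was studied by Dai and Zhang [6]. Byrd, Curtis and Nocedal [5, Section 3.2] remarked that the parameter need not always vanish. The favorable case corresponds to strong uniqueness in nonlinear approximation, for which see Jittorntrum and Osborne [12]. These works describe what happens at a given point and do not address frequency.

Among random models, Fyodorov and Tublin [11] counted the stationary points of a least squares problem on the sphere. Franz, Sclocchi and Urbani [9] found, by replica calculations and simulation, that $\ell_1$ minima of the nonconvex spherical perceptron have as many active constraints as degrees of freedom. The closest rigorous work we know is by Wang, Díaz and Jiang [14]. They apply the Kac–Rice formula to active sets and prove that robust phase retrieval in fixed dimension has sharp spurious minima with probability bounded away from zero. We know of no earlier threshold for the proportion of sharp minima, and of no comparison between norms.

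For Gaussian constraints, we derive an exact formula for the almost sure proportion $\Pi$ of DL-stationary points among the infeasible local minimizers of $c$. As $n\to\infty$, $\Pi$ passes from $0$ to $1$ at the following values of the surplus.

| Measure of violation | Constraints | Critical surplus |
|---|---|---|
| $\ell_\infty$ | equalities | $k_\infty=\dfrac{2\log^2n}{\log3\,\log\log n}$ |
| $\ell_1$ | equalities | $k_1=\sqrt{\pi n}$ |
| $\ell_1$ | general | $k_*=\sqrt{\pi n}+m_{\mathcal I}\sqrt{2/(\pi\log n)}$ |

Moreover, $\Pi\to0$ below $k_\infty$ for every polyhedral norm, however many facets it has. Polyhedral norms are the natural competitors, since they lead to QP subproblems. For a differentiable norm, an infeasible DL-stationary point must even satisfy $\nabla f=0$.

Section 2 relates DL-stationarity to active faces, and Section 3 gives the formula for $\Pi$. Section 4 proves the optimality of the $\ell_\infty$-norm. Section 5 treats the $\ell_1$-norm, and Section 6 concludes.

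Throughout, $L=\log n$, $\|\cdot\|$ is the Euclidean norm, $Z,Z_1,Z_2,\dots$ are independent standard normal variables, and $\gamma(t)=\mathbb P(|Z|\le t)$. A chi variable with $d$ degrees of freedom is denoted by $\chi_d$. The number $\eta\in(0,1)$ is fixed, and $C,\kappa$ are positive constants that may change from line to line. In asymptotic statements they are independent of $n$ and $m$, and $n$ is taken large.

## 2. DL-stationary points and active faces

Write $H=(h,-g)$. We allow any measure of violation of the form
$$c(x)=\max_{\lambda\in Q}\lambda^TH(x),$$
where $Q\subset\mathbb R^m$ is a full-dimensional polytope containing $0$. The $\ell_1$ measure has $Q=[-1,1]^{m_{\mathcal E}}\times[0,1]^{m_{\mathcal I}}$. For a polyhedral norm of equality constraints, $Q$ is the dual unit ball. For measures other than $\ell_1$, we call a point DL-stationary if it is stationary for both $c$ and some $P_\rho$ with $\rho>0$.

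For a face $F$ of dimension $j$, let $N_F$ be its normal cone and $a_F$ the point of $\operatorname{aff}F$ nearest to $0$. Let $S\in\mathbb R^{m\times j}$ have orthonormal columns parallel to $F$. Then $N_F$ spans $\ker S^T$, which contains $a_F$.

The **active face** at $x$ is the set $F$ of maximizers in the definition of $c(x)$. It is characterized by $H(x)\in\operatorname{ri}N_F$. The point $x$ is infeasible, meaning $c(x)>0$, exactly when $0\notin F$. In that case $0\notin\operatorname{aff}F$, because $F=Q\cap\operatorname{aff}F$.

The point $x$ is stationary for $c$ if $\nabla H(x)\lambda=0$ for some $\lambda\in F$. Put
$$A=\nabla H(x)S,\qquad W=\sum_i\lambda_i\nabla^2H_i(x),$$
and let the columns of $V$ be an orthonormal basis of $\ker A^T$.

**Definition 2.1.** An infeasible stationary point is **regular** if $\lambda\in\operatorname{ri}F$, $A$ has rank $j$, and $V^TWV$ is nonsingular. Its **deficiency** is $p=n-j$.

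At a regular point $\lambda$ is unique. The next proposition restates standard optimality conditions (see [8, 12]).

**Proposition 2.2.** *Let $f\in C^1$ and $H\in C^2$, and let $x$ be a regular infeasible stationary point.*

1. *It is a local minimizer of $c$ if and only if $p=0$ or $V^TWV\succ0$.*
2. *If $p=0$, it is a strict local minimizer of $P_\rho$ for all small $\rho>0$, and hence is DL-stationary.*
3. *If $\nabla f(x)\notin\operatorname{range}A$, it is not DL-stationary.*

*Proof.* Since $\lambda\in\operatorname{ri}F$, there is $\kappa>0$ such that
$$c(z)\ge\lambda^TH(z)+\kappa\|S^TH(z)\|\quad\text{for all } z.$$
Equality holds near $x$ on the manifold $\{S^TH=0\}$, whose tangent space at $x$ is the range of $V$. The function $\lambda^TH$ has gradient $0$ and Hessian $W$ at $x$. Thus a negative eigenvalue of $V^TWV$ excludes a minimum.

If $V^TWV\succ0$, then $\lambda^TH+K\|S^TH\|^2$ has a positive definite Hessian at $x$ for large $K$. It lies below $c$ near $x$ and agrees with $c$ at $x$, so $x$ is a local minimizer. If $p=0$, then $A$ is invertible and $c(z)-c(x)\ge\kappa'\|z-x\|$ near $x$. This proves (1) and (2).

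DL-stationarity, in either form, gives $\rho\nabla f(x)+\nabla H(x)\lambda'=0$ with $\rho>0$ and $\lambda'\in\operatorname{aff}F$. Subtracting $\nabla H(x)\lambda=0$ proves (3). ∎

## 3. The proportion of DL-stationary points for random constraints

The following assumption holds from now on.

**Assumption 3.1.** The components of $H$ are independent centered Gaussian fields on $\mathbb R^n$ with covariance $\exp(-\|x-x'\|^2/2)$. The objective $f$ is any deterministic $C^1$ function with $\nabla f\ne0$ almost everywhere.

Let $G_p$ be a symmetric $p\times p$ matrix with density proportional to $\exp(-\operatorname{tr}G^2/4)$. Differentiating the covariance shows that $H_i(x)$, $\nabla H_i(x)$ and $\nabla^2H_i(x)+H_i(x)I$ are independent. The first two are standard normal and the third is distributed as $G_n$. Reducing counts of critical points to this ensemble is an idea of Fyodorov [10]. Define $\psi_0=1$ and
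$$\psi_p(s)=\mathbb E\big[\det(G_p-sI)\,1_{\{G_p\succ sI\}}\big].$$

For a face $F\not\ni0$ and $(\lambda,y)\in F\times N_F$, put
$$r=\|\lambda\|,\qquad R=\|y\|,\qquad q=\frac{\|a_F\|}{r},\qquad s=\frac{\lambda^Ty}{r}=\frac{a_F^Ty}{r}.$$
Then $0<q\le1$ and $0\le s\le qR$. On the disjoint union of the sets $F\times N_F$ with $\dim F=j$ and $0\notin F$, define
$$d\mu_j=(2\pi)^{-m/2}r^{-j}e^{-R^2/2}\,d\lambda\,dy,\qquad M_j=\int q^2\,d\mu_j.$$
When $M_j>0$, let $\mathbb E_j$ denote expectation under $q^2d\mu_j/M_j$. Under this law, $R$ is distributed as $\chi_{m-j}$ and is independent of $(F,\lambda,y/R)$.

We use the Kac–Rice formula in the following form [1, Theorems 6.2 and 6.4, Proposition 6.5]. Let $\Psi:\mathbb R^d\to\mathbb R^d$ be a smooth Gaussian field such that each $\Psi(z)$ has a density $\varphi_z$. Let $J$ be a continuous field, jointly Gaussian with $\Psi$. Then almost surely $\Psi'$ is nonsingular at every zero of $\Psi$, and for Borel sets $\mathcal B$,
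$$\mathbb E\#\{z:\Psi(z)=0,\ (z,J(z))\in\mathcal B\}=\int\mathbb E\big[|\det\Psi'(z)|\,1_{\mathcal B}(z,J(z))\,\big|\,\Psi(z)=0\big]\varphi_z(0)\,dz. \tag{3.1}$$
The formula for continuous weights extends to indicators because both sides define Radon measures.

**Proposition 3.2.** *Almost surely, all infeasible stationary points are regular, and they are DL-stationary exactly when their deficiency is zero. The expected number per unit volume of infeasible local minimizers of deficiency $p$ is*
$$D_p=(2\pi)^{-n/2}\,\frac{n!}{p!}\int q^2\psi_p(s)\,d\mu_{n-p}. \tag{3.2}$$
*As $N\to\infty$, the proportion of DL-stationary points among the infeasible local minimizers in $[-N,N)^n$ converges almost surely to*
$$\Pi=D_0/D,\qquad D=D_0+\dots+D_n.$$

*Proof.* Fix a face $F\not\ni0$ of dimension $j$. Apply (3.1) to
$$\Psi(x,w)=\big(S^TH(x),\ \nabla H(x)\lambda\big),\qquad\lambda=a_F+Sw,$$
with $J=(H,\nabla H,\nabla^2H)(x)$. The density of $\Psi(x,w)$ at zero is $(2\pi)^{-(j+n)/2}r^{-n}$, and
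$$\Psi'=\begin{pmatrix}A^T&0\\W&A\end{pmatrix},\qquad|\det\Psi'|=\det(A^TA)\,|\det(V^TWV)|.$$
Almost surely all zeros are nonsingular. By (3.1), none has $\lambda$ on the relative boundary of $F$. This proves regularity.

Let $j=n-p$ and condition on $\Psi(x,w)=0$. Then $y=H(x)$ is standard normal in $\ker S^T$, and $W=r(G_n-sI)$. The rows of $A$ are independent and centered normal with covariance $\Sigma=I-ww^T/r^2$, so $\det\Sigma=q^2$. The variables $y$, $G_n$ and $A$ are independent.

The law of $\operatorname{range}A$ is rotation invariant. If $p\ge1$ and $\nabla f(x)\ne0$, this range therefore contains $\nabla f(x)$ with probability zero. Formula (3.1) and Proposition 2.2 give the assertion on DL-stationarity.

The Cauchy–Binet formula gives $\mathbb E\det(A^TA)=q^2n!/p!$. Given $A$, the matrix $V^TG_nV$ is distributed as $G_p$. Counting the zeros with $\lambda\in\operatorname{ri}F$, $y\in\operatorname{ri}N_F$ and $V^TWV\succ0$, and summing over $F$, yields (3.2).

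The covariance tends to zero at infinity, so the field is mixing under integer translations. Since $0<D<\infty$, the multiparameter ergodic theorem gives the last assertion. ∎

If $k\le0$, no face of dimension $n$ misses the origin, so $\Pi=0$. For $k\ge1$ we have
$$\frac{D_p}{D_0}=\frac{b_p}{p!}\,\mathbb E_{n-p}\psi_p(s),\qquad b_p=\frac{M_{n-p}}{M_n}. \tag{3.3}$$

To estimate $\psi_p$ we need the known limit
$$\lim_{p\to\infty}p^{-2}\log\mathbb P(G_p\succ0)=-\theta,\qquad\theta=\tfrac14\log3=0.2746\ldots \tag{3.4}$$
The constant is due to Dean and Majumdar [7]. See [2, 3] for the rigorous theory behind it.

**Lemma 3.3.** *The functions $\psi_p$ are nonincreasing, and the following hold for $s\ge0$.*

1. *$\psi_p(s)\le e^{-ps^2/4}\psi_p(0)\le1$.*
2. *$\psi_1(s)\sim2\pi^{-1/2}s^{-2}e^{-s^2/4}$ as $s\to\infty$, and $\psi_p(s)\le Cs^{-1}\psi_1(s)^p$ for all $p\ge2$ and $s\ge1$.*
3. *$\log\psi_p(s)=-(\theta+o(1))p^2$ if $p\to\infty$ and $s=o(\sqrt p)$.*

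*Proof.* Monotonicity is clear. Translating $G_p$ by $sI$ multiplies its density by $\exp(-s\operatorname{tr}G_p/2-ps^2/4)$, which gives the first inequality in (1). Hadamard's inequality gives $\psi_p(0)\le\psi_1(0)^p=\pi^{-p/2}$.

Let $X_i$ be the positive part of the $i$th diagonal entry of $G_p-sI$. For fixed $a>0$,
$$\mathbb EX_1^a\sim\frac{\Gamma(a+1)}{2\sqrt\pi}\Big(\frac2s\Big)^{a+1}e^{-s^2/4}\qquad(s\to\infty).$$
If $G_2\succ sI$, its off-diagonal entry has modulus below $\sqrt{X_1X_2}$. Hence $\psi_2\le(\mathbb EX_1^{3/2})^2\le Cs^{-1}\psi_1^2$. Fischer's inequality gives $\psi_p\le\psi_2\psi_1^{p-2}$, which proves (2).

For fixed $a>1$, Hölder's inequality gives $\psi_p(0)\le e^{O(p\log p)}\mathbb P(G_p\succ0)^{1-1/a}$. For the lower bound, note that the Frobenius norm of $G_p$ is independent of the event $G_p\succ0$. It is at most $2p$ with probability at least $1/2$, and then $\operatorname{tr}G_p\le2p^{3/2}$. Translation gives
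$$\psi_p(s)\ge\mathbb P\big(G_p\succ(s+1)I\big)\ge\tfrac12\,\mathbb P(G_p\succ0)\,e^{-(s+1)p^{3/2}-p(s+1)^2/4}.$$
Now (3) follows from (3.4). ∎

## 4. The best polyhedral norm

In this section $m_{\mathcal I}=0$, $k\ge1$ and $0\in\operatorname{int}Q$. Note that $k_\infty=L^2/(2\theta\log L)$.

### 4.1. An identity between faces of consecutive dimensions

The measures $\mu_j$ depend on the whole face structure of $Q$. The next identity, in the spirit of Minkowski's integral formulas, links them with coefficients that do not depend on $Q$.

**Lemma 4.1.** *Let $1\le j\le m-1$, and let $B\in C^1[0,\infty)$ be bounded with bounded derivative. Then*
$$\int\big[jq^2B(s)-(1-q^2)sB'(s)\big]d\mu_j=\int\big[sB(s)-q^2B'(s)\big]d\mu_{j-1}. \tag{4.1}$$

*Proof.* For a $j$-face $F$ and a facet $F'$ of $F$, let $\nu$ be the outer unit normal of $F'$ within $\operatorname{aff}F$. We show that both sides equal
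$$(2\pi)^{-m/2}\sum_{F'\subset F}\int_{F'\times N_F}(\nu^Ta_{F'})\,r^{-j}B(s)e^{-R^2/2}\,d\lambda\,dy.$$

First fix $F$ and $y\in N_F$, and put $w=\lambda-a_F$. On $F$ we have $w^T\nabla r=(1-q^2)r$ and $w^T\nabla s=-(1-q^2)s$. Therefore
$$\operatorname{div}_w\big(w\,r^{-j}B\big)=r^{-j}\big[jq^2B-(1-q^2)sB'\big].$$
On $F'$ we have $\nu^Tw=\nu^Ta_{F'}$. The divergence theorem on $F$ gives the claim for the left side.

Next fix $F'$ and $\lambda\in F'$. In the span of $N_{F'}$,
$$\operatorname{div}_y\big(-a_{F'}r^{-j}Be^{-R^2/2}\big)=r^{-(j-1)}\big[sB-q^2B'\big]e^{-R^2/2}.$$
The facets of $N_{F'}$ are the cones $N_F$ of the $j$-faces $F\supset F'$, and their outer normals are $-\nu$. The divergence theorem on $N_{F'}$ gives the claim for the right side. ∎

Taking $B=1$ gives
$$jM_j=\int s\,d\mu_{j-1}=M_{j-1}\,\mathbb E_{j-1}[s/q^2]. \tag{4.2}$$

**Lemma 4.2.** *If $\mathbb E_j[s/q^2]\ge1/2$ for $0\le j<n$, then*
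$$b_p\le(2n)^p,\qquad D\le e^{CL^2}D_0,\qquad\sum_{p>5L}D_p=o(D_0).$$

*Proof.* The first bound follows from (4.2). Lemma 3.3 gives $\psi_p(s)\le Ce^{-p^2/4}$. Hence $D_p/D_0\le C(2ne^{-p/4})^p$, which implies the other two. ∎

### 4.2. A bound for all polyhedral norms

**Lemma 4.3.** *If $k\le(1-\eta)k_\infty$, then $\Pi\to0$ for every sequence of polyhedral norms.*

*Proof.* Otherwise $D\le KD_0$ along a subsequence, for some constant $K$. Put
$$T_p=M_n^{-1}\int_{s\le1}q^2\,d\mu_{n-p}.$$
By (3.3) and Lemma 3.3,
$$T_p\le Kp!/\psi_p(1)\le Ce^{0.3p^2}. \tag{4.3}$$
We show that this forces $b_p$ to grow almost like $n^p$.

Let $1\le p\le2L$, $j=n-p$ and $\epsilon=L^3/n$. Then $m-j=k+p\le L^2$. We split $\int s\,d\mu_j$ into three parts.

For $s\le\epsilon$, choose $B$ with $B(0)=0$, $0\le B'\le1$, $B'=1$ on $[0,\epsilon]$, and $B'=0$ on $[2\epsilon,\infty)$. By (4.1),
$$\begin{aligned}\int_{s\le\epsilon}s\,d\mu_j\le\int sB'\,d\mu_j&=\int q^2(jB+sB')\,d\mu_j+\int(q^2B'-sB)\,d\mu_{j-1}\\&\le M_n(2L^3b_p+T_{p+1}).\end{aligned}$$

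For $\epsilon<s\le1$, use $s\le q^2R^2/\epsilon$. Given $(F,\lambda,y/R)$, the condition $s\le1$ bounds $R$ from above, so it cannot increase the mean $m-j$ of $R^2$. This part is therefore at most $M_nL^2T_p/\epsilon$.

For $s>1$, use $s\le q^2R^2$. This part is at most $M_nL^2b_p$.

Combining these bounds with (4.2), we obtain
$$\frac n2\,b_{p-1}\le3L^3b_p+T_{p+1}+\frac nL\,T_p. \tag{4.4}$$
Put $\Lambda=n/(12L^3)$. We claim that
$$T_{p+1}+\frac nL\,T_p\le\frac n4\,\Lambda^{p-1}\qquad(1\le p\le2L).$$
For $p=1$ this holds because $T_1$ and $T_2$ are bounded. For $p\ge2$ it follows from (4.3), since the convex function $0.3(p+1)^2-(p-1)\log\Lambda$ tends to $-\infty$ at both $p=2$ and $p=2L$. As $b_0=1$, induction in (4.4) gives $b_p\ge\Lambda^p$ for $p\le2L$.

Now take $p=\lfloor L/(2\theta)\rfloor<2L$, $\sigma^2=L/\log L$ and $d=k+p$. Since $s\le R$,
$$\frac{D_p}{D_0}\ge\frac{\Lambda^p}{p!}\,\psi_p(\sigma)\,\mathbb P(\chi_d\le\sigma).$$
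We have $\sigma^2\le d\le L^2$, so
$$\mathbb P(\chi_d\le\sigma)\ge\gamma(\sigma/\sqrt d)^d\ge\Big(\frac{\sigma}{3\sqrt d}\Big)^d\ge e^{-(1/2+o(1))\,d\log L}.$$
Also $\sigma=o(\sqrt p)$. Lemma 3.3(3) therefore gives
$$\log\frac{D_p}{D_0}\ge\frac{L^2}{2\theta}-\frac{L^2}{4\theta}-(1-\eta)\frac{L^2}{4\theta}-o(L^2)\longrightarrow\infty.$$
This contradicts $D\le KD_0$. ∎

### 4.3. The $\ell_\infty$-norm attains the bound

**Lemma 4.4.** *For the $\ell_\infty$-norm, $\Pi\to1$ if $k\ge(1+\eta)k_\infty$.*

*Proof.* By symmetry it suffices to consider $F=\operatorname{conv}(e_1,\dots,e_{j+1})$. Its normal cone consists of the vectors $(u,\dots,u,y')$ with $u\ge0$ and $\|y'\|_\infty\le u$. Put $U=u\sqrt{j+1}$. Then $s=qU$, the variables $q$ and $U$ are independent, and $U$ has density proportional to
$$e^{-U^2/2}\,\gamma\big(U/\sqrt{j+1}\big)^{m-j-1},\qquad U>0.$$
This law increases stochastically with the exponent of $\gamma$. Hence $\mathbb E_j[s/q^2]\ge\mathbb E_jU\ge\mathbb E|Z|>1/2$. By Lemma 4.2, only $j=n-p$ with $1\le p\le5L$ remains to be considered.

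Let $d=\lceil(1+\eta)k_\infty\rceil$ and lower the exponent to $d-1$. The resulting variable $U'$ belongs to a cone of the same form and of dimension $d$. On that cone $R^2\le U'^2(1+d/(j+1))\le4U'^2$. Thus $U$ stochastically dominates $\chi_d/2$.

The map $\lambda\mapsto\hat\lambda=\lambda/r$ carries $qr^{-j}d\lambda$ to surface measure on the positive orthant of the unit sphere of $\mathbb R^{j+1}$. Moreover $q=\|\hat\lambda\|_1/\sqrt{j+1}$. Under normalized surface measure, $q$ is distributed as
$$\sum_{i\le j+1}|Z_i|\Big/\Big((j+1)\sum_{i\le j+1}Z_i^2\Big)^{1/2}.$$
Chernoff's bound gives $\mathbb P(q\le1/2)\le e^{-\kappa n}$. The law defining $\mathbb E_j$ has one further factor $q$, which can only lower this probability.

Lemma 3.3(1) and $\mathbb Ee^{-p\chi_d^2/64}=(1+p/32)^{-d/2}$ now give
$$\frac{D_p}{D_0}\le(2n)^p\psi_p(0)(1+p/32)^{-d/2}+(2n)^pe^{-\kappa n}.$$
The second term is exponentially small. If $p\le L/(\log L)^2$, the logarithm of the first term is at most
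$$\frac{2L^2}{(\log L)^2}-\frac d2\log\frac{33}{32}\le-\frac{\kappa L^2}{\log L}.$$
For larger $p$ we have $\log(1+p/32)\sim\log L$, and the logarithm is at most
$$pL-\theta p^2-(1+\eta)\frac{L^2}{4\theta}+o(L^2)\le-(\eta-o(1))\frac{L^2}{4\theta}.$$
Summing over $1\le p\le5L$ completes the proof. ∎

Lemmas 4.3 and 4.4 together prove the first main result.

**Theorem 4.5.** *Let $m_{\mathcal I}=0$, $n\to\infty$ and $k_\infty=2\log^2n/(\log3\,\log\log n)$.*

1. *If $m-n\ge(1+\eta)k_\infty$, then $\Pi\to1$ for the $\ell_\infty$-norm.*
2. *If $m-n\le(1-\eta)k_\infty$, then the supremum of $\Pi$ over all polyhedral norms on $\mathbb R^m$ tends to $0$.*

## 5. The $\ell_1$-norm measure of constraint violations

### 5.1. Equality constraints

Let $Q=[-1,1]^m$. On a $j$-face, $v=m-j$ coordinates of $\lambda$ equal $\pm1$, and the others form a vector $w\in[-1,1]^j$. We have
$$r^2=v+\|w\|^2,\qquad q^2=v/r^2,\qquad s=Y/r,$$
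where $Y=\|y\|_1$. Under $\mathbb E_j$, the variable $Y$ is distributed as $\sum_{i\le v}|Z_i|$ and is independent of $w$. The density of $w$ is proportional to $r^{-j-2}$. Thus $\mathbb E_j[s/q^2]=\sqrt{2/\pi}\,\mathbb E_jr>1/2$. For $k\ge1$, Lemma 4.2 applies and (4.2) gives
$$\frac{M_j}{M_{j+1}}=\sqrt{\frac\pi2}\,\frac{j+1}{\mathbb E_jr}\qquad(0\le j<n). \tag{5.1}$$

Introduce $t=\chi_{j+2}/r$, with $\chi_{j+2}$ independent of $(w,y)$. The joint density of $(w,t)$ is proportional to $t^{j+1}e^{-t^2r^2/2}$. Integrating out $w$ shows that $t$ has density proportional to $te^{-vt^2/2}\gamma(t)^j$.

Write $M(j,v)$ for $M_j$. The same integration gives, with $C_j$ independent of $v$,
$$M(j,v)=C_j\binom{j+v}{j}v\int_0^\infty te^{-vt^2/2}\gamma(t)^j\,dt,\qquad\frac{M(j,v+1)}{M(j,v)}=\frac{j+v+1}{v}\,\mathbb Ee^{-t^2/2}. \tag{5.2}$$
The mode $\tau=\tau(j,v)$ of $t$ solves
$$v\tau=\frac1\tau+j\sqrt{\frac2\pi}\,\frac{e^{-\tau^2/2}}{\gamma(\tau)}. \tag{5.3}$$

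**Lemma 5.1.**

1. *Let $0\le j\le n$ and $v\ge1$. Then $\tau$ decreases and $v\tau$ increases with $v$. Moreover $\tau\le\sqrt{2L}$, and $|t-\tau|$ is stochastically dominated by $|Z|/\sqrt v$.*
2. *If $j\sim n$ and $v=o(n)$, then $e^{-\tau^2/2}\sim\sqrt{\pi/2}\,v\tau/n$. In particular, $\tau^2\sim L$ if $v\asymp\sqrt n$.*
3. *Let $n-5L\le j<n$, $v\ge\sqrt n/4$ and $\delta=n^{-1/8}$. Then $M_j/M_{j+1}=(1+O(\delta))\sqrt{\pi n/2}\,\tau$. Outside an event of probability at most $e^{-\kappa n^{1/4}}$,*
$$s=(1+O(\delta))\,\bar s,\qquad\bar s=\sqrt{2/(\pi n)}\;v\tau.$$

*Proof.* The right side of (5.3) decreases in $\tau$ and is less than $\sqrt{2L}$ at $\tau=\sqrt{2L}$. This gives the monotonicity and the bound on $\tau$. Since $\log t+j\log\gamma(t)$ is concave, the density of $t$ is $e^{-v(t-\tau)^2/2}$ times a function that does not increase away from $\tau$. This proves (1).

In (2), equation (5.3) forces $\tau\to\infty$, and the assertions follow from the same equation.

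For (3), if $\tau\le1$ then (5.3) gives $v\tau^2\ge je^{-1/2}$. If $\tau>1$ then $v\tau^2\ge v$. In both cases $v\tau^2\ge\sqrt n/4$. By (1) and Gaussian concentration, the three ratios
$$t/\tau,\qquad\chi_{j+2}/\sqrt n,\qquad Y/\big(v\sqrt{2/\pi}\big)$$
equal $1+O(\delta)$ outside an event of the stated probability. This gives the estimate of $s$ and shows that $r=(1+O(\delta))\sqrt n/\tau$ there. Since $\max r/\min r\le\sqrt{n+1}$, the exceptional event is negligible in $\mathbb E_jr$. Now apply (5.1). ∎

**Theorem 5.2.** *Let $m_{\mathcal I}=0$ and write $m-n=\sqrt{\pi n}\,(1+\xi_n/\log n)$. If $\xi_n\to\xi\in[-\infty,\infty]$, then for the $\ell_1$-norm*
$$\Pi\longrightarrow\frac1{1+\frac\pi2e^{-\xi}}.$$

*Proof.* We may assume $k\ge1$. Fix a real $\xi'$ and integers $k'=\sqrt{\pi n}\,(1+(\xi'+o(1))/L)$. Put $\beta=\sqrt{\pi nL/2}$ and $\alpha=\frac\pi2e^{-\xi'}$.

Consider $(j,v)=(n-p,k'+p)$ with $1\le p\le5L$. Uniformly in $p$, Lemma 5.1(2) gives
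$$\tau^2\sim L,\qquad e^{-\tau^2/2}\sim\frac{\pi\tau}{\sqrt{2n}},\qquad\frac{\bar s^2}4=\frac{\tau^2}2+\xi'+o(1).$$
By Lemma 3.3(2),
$$\sqrt{\pi n/2}\;\tau\sim\beta,\qquad\psi_1\big((1+O(\delta))\bar s\big)\sim\frac1{\sqrt\pi\,\tau^2}\cdot\frac{\pi\tau}{\sqrt{2n}}\,e^{-\xi'}\sim\frac\alpha\beta.$$

Suppose first that $k\ge k'$. By Lemma 5.1(1) and (3), $b_p\le((1+o(1))\beta)^p$ for $p\le5L$. Outside the exceptional event, $s\ge\sqrt L$ and $\psi_1(s)\le(\alpha+o(1))/\beta$. Hence $D_1/D_0\le\alpha+o(1)$, while Lemma 3.3(2) gives
$$\sum_{2\le p\le5L}\frac{D_p}{D_0}\le\frac{Ce^{2\alpha}}{\sqrt L}+5L(2n)^{5L}e^{-\kappa n^{1/4}}\longrightarrow0.$$
With Lemma 4.2, this yields $D/D_0\le1+\alpha+o(1)$.

If $\sqrt n/4\le k\le k'$, the reverse comparisons give $D_1/D_0\ge\alpha-o(1)$.

If $k<\sqrt n/4$, take $j=n-1$ and $v=k+1$. Since $r\le\sqrt m$, (5.1) gives $b_1\ge\sqrt n/2$. By Markov's inequality and Lemma 5.1(1), the events $Y\le2v$, $t\le\sqrt{2L}+2$ and $\chi_{j+2}\ge0.9\sqrt n$ hold together with probability at least $1/2$. They imply $s\le\sqrt L$. Thus $D_1/D_0\ge\frac14\sqrt n\,\psi_1(\sqrt L)\to\infty$.

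For finite $\xi$, take $k'=k$. For $\xi=\pm\infty$, let $\xi'\to\pm\infty$ after $n\to\infty$. ∎

### 5.2. Equality and inequality constraints

Let $D_p^l$ denote (3.2) for the $\ell_1$-norm of $n+l$ equalities, and let $D^l=\sum_pD_p^l$. We have $D_p^l=0$ for $p\le-l$.

**Lemma 5.3.** *For problem (1.1) with the $\ell_1$ measure,*
$$D_p=\sum_l\omega_lD_p^l,\qquad\omega_l=2^{-m_{\mathcal I}}\binom{m_{\mathcal I}}{k-l}.$$

*Proof.* Group the faces of $Q$ by the set of inequality multipliers fixed at zero. If this set has $i$ elements, compare its contribution to (3.2) with that of $m-i$ equalities.

Every inequality contributes a factor $1/2$. A multiplier fixed at zero gives a Gaussian integral over a half-line. A multiplier fixed at one has one sign instead of two. A free multiplier ranges over $[0,1]$ instead of $[-1,1]$. Finally set $l=k-i$. ∎

**Theorem 5.4.** *Let $n\to\infty$, with $m_{\mathcal E}$ and $m_{\mathcal I}$ arbitrary, and put*
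$$k_*=\sqrt{\pi n}+m_{\mathcal I}\sqrt{\frac2{\pi\log n}}.$$
*For the $\ell_1$ measure, $\Pi\to0$ if $m-n\le(1-\eta)k_*$, and $\Pi\to1$ if $m-n\ge(1+\eta)k_*$.*

*Proof.* Put $\zeta=\sqrt{2/(\pi L)}$, so that $k_*=k_1+\zeta m_{\mathcal I}$. By (5.2) and Lemma 5.1(1) and (2),
$$D_0^{l+1}/D_0^l\sim\sqrt{\pi/2}\;\tau(n,l)\qquad\text{for } n^{1/3}\le l=o(n).$$
By the monotonicity of $\tau$, this ratio is at least $(1-o(1))/\zeta$ for $n^{1/3}\le l\le2k_1$. It is at most $(1+o(1))/\zeta$ for $k_1/2\le l=o(n)$. Also,
$$\frac{\omega_{l+1}}{\omega_l}=\frac i{m_{\mathcal I}-i+1}\qquad\text{for } 1\le i=k-l\le m_{\mathcal I}.$$
Theorem 5.2 holds along every sequence, so its applications below are uniform in $l$.

*Below the threshold.* Let $1\le k\le(1-\eta)k_*$. Since $m_{\mathcal I}\le n+k$, we have $k=o(n)$. For $(1-\eta/2)k_1\le l<k$ we have $i\le(1-\eta)\zeta m_{\mathcal I}$. Consecutive terms $\omega_lD_0^l$ in this range therefore have ratio at most $1-\eta/2$.

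It follows that the terms with $l>(1-\eta/4)k_1$ contribute $o(D_0)$ to $D_0$. For all other terms, Theorem 5.2 gives $D_0^l=o(D^l)$. Hence $D_0=o(D)$.

*Above the threshold.* Let $k\ge(1+\eta)k_*$, and put
$$l_0=\lceil n^{1/3}\rceil,\qquad l_1=(1+\eta/2)k_1,\qquad l_2=\lfloor(1+\eta)k_1\rfloor.$$
For $l\ge l_1$, Theorem 5.2 gives $D^l=(1+o(1))D_0^l$. There are at most $2n$ indices $l<l_1$ with $\omega_l>0$. It suffices to prove $\omega_lD^l\le e^{-\kappa\sqrt n}D_0$ for each of them.

Fix such an index. For $l\le l'<l_2$ we have $k-l'\ge(1+\eta)\zeta m_{\mathcal I}$, and so
$$\omega_{l'+1}/\omega_{l'}\ge(1+\eta)\zeta\ge1/n.$$
Thus $\omega_{l'}D_0^{l'}$ grows by a factor of at least $1+\eta/2$ at each step from $\max\{l,l_0\}$ to $l_2$. Consequently
$$\omega_{l'}D_0^{l'}\le e^{-\kappa\sqrt n}D_0\qquad\text{for } l'=\max\{l,l_0\}. \tag{5.4}$$
If $l\ge l_0$, the required bound follows from $D^l\le e^{CL^2}D_0^l$.

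Let $l<l_0$. By (5.2) and Lemma 5.1(1), for all $j\le n$ and $v\ge1$,
$$\frac{M(j,v+1)}{M(j,v)}\ge\tfrac12e^{-(\sqrt{2L}+1)^2/2}\ge n^{-2}.$$
Using Lemma 4.2 for the surplus $l_0$, we get
$$\omega_lD_p^l\le n^{3(l_0-l)}(2n)^p\psi_p(0)\,\omega_{l_0}D_0^{l_0}.$$
Only $p>-l$ contributes, and then $l_0-l\le l_0+p$. Hence
$$\omega_lD^l\le n^{3l_0}\sum_{p\ge0}(2n^4)^p\psi_p(0)\;\omega_{l_0}D_0^{l_0}\le e^{Cn^{1/3}L}\,\omega_{l_0}D_0^{l_0}.$$
Together with (5.4), this completes the proof. ∎

In particular, $\Pi\to1$ whenever $m\ge(1+\eta)n$, whatever the mixture of constraints. With inequalities alone, the critical surplus is asymptotic to $n\sqrt{2/(\pi\log n)}$.

## 6. Conclusion

In the Gaussian model, the surplus of constraints decides whether DL-stationarity is typical. Below the threshold, all but a vanishing proportion of the infeasible local minimizers require the penalty parameter to tend to zero. Above it, the penalty is locally exact at all but a vanishing proportion of them, for every smooth objective. For equality constraints, the $\ell_1$-norm needs a surplus of $\sqrt{\pi n}$. The $\ell_\infty$-norm needs only a polylogarithmic surplus and is asymptotically optimal among polyhedral norms, including the constant.

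The thresholds are proved only for the covariance in Assumption 3.1. The proportion $\Pi$ also counts every local minimizer once. It remains open how the thresholds change when minimizers are weighted by their basins of attraction under a particular algorithm.
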